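# A Bicriteria Algorithm for Low-Rank and Group-Sparse Multi-Task Learning with Few Samples per Task

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust multi-task learning fits $m$ tasks by a matrix of rank $r$ plus a matrix with $c$ non-zero columns, which represent outlier tasks. We show how to match the optimal loss of this non-convex problem with enlarged budgets $R$ and $C$. Suppose that, on every subspace of dimension at most $2R$, the convex task losses have condition number at most $\kappa$, apart from exceptional tasks of total weight $b$. The exceptional tasks may depend on the subspace. If
$$\kappa\frac rR+\frac{c+2b}{C}<1,$$
our algorithm reaches the best $(r,c)$ loss at a linear rate, using rank $R$ and $C$ outliers. No incoherence, task diversity or noise model is assumed.

The condition covers least squares with far fewer samples per task than features. For independent sub-Gaussian designs with densities, well-conditioned covariances and $\Omega(\log m)$ samples per task, we obtain rank $O(r/\epsilon)$ and $(1+\epsilon)c$ outliers in polynomial time. This holds with high probability, in any dimension, simultaneously for all responses. When $b=c=0$, every $R>\kappa r$ suffices. Under the Small Set Expansion Hypothesis, we prove that no smaller factor than $\kappa$ is attainable in polynomial time.

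**Keywords:** Multi-task learning, outlier tasks, rank constraints, bicriteria approximation

## 1. INTRODUCTION

Multi-task learning (MTL) is most useful when no task has enough data to be learned alone. A standard model places the weight vectors of related tasks in a common low-dimensional subspace. Chen, Zhou and Ye [7] allowed for unrelated tasks by writing the weight matrix as $L+S$, with $L$ of low rank and $S$ column-sparse. They relaxed these constraints to the trace norm and the $\ell_{1,2}$-norm. Their performance bound compares the resulting predictor with the best one having rank $r$ and $c$ outliers, without requiring the two components to be identifiable.

It has remained unclear whether an efficient method can meet this benchmark when data are scarce. The bound in [7] uses a restricted eigenvalue condition (their Assumption 4.1). As stated, that condition fails as soon as there is an outlier, because its restricted set contains opposite perturbations of $L$ and $S$ supported on the outlier's column. A second obstacle appears when each task has $n<d$ samples in dimension $d$. A matrix with one non-zero column, lying in the kernel of that task's design, has rank one and is invisible to the loss. Restricted strong convexity over low-rank matrices is then false.

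Earlier work avoids these obstacles in several ways. Guarantees for convex decomposition assume incoherence or bounded spikiness [1, 22]. For fully observed matrices, Bhaskara and Kumar [5] remove such assumptions. They obtain error factor $1+\epsilon$, with $(1+\delta)c$ outliers and rank $O(r\epsilon^{-6}(\log(m/c)+1/\delta))$. Without outliers, and with a finite restricted condition number $\kappa$, the best rank-$r$ loss can be matched to relative accuracy $\zeta$ with rank $O(\kappa^2r)$ [3, 12] or $O(r(\kappa+\log(1/\zeta)))$ [4]. Efficient methods for scarce data [6, 8, 17, 19] are analyzed under a planted model with random noise. So is the method of [18], which tolerates a small fraction of outlier tasks. Other analyses assume access to the non-convex minimizer [9].

In this paper, we require good conditioning only for most tasks on each subspace. We prove the following.

- The inequality in the abstract suffices to match the optimal loss (Theorem 4.1).
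- For well-conditioned sub-Gaussian designs with densities and $n=\Omega(\log m)$, constant-factor enlargements of both budgets suffice for all responses (Theorem 4.2). Under Gaussian noise this gives a prediction bound of the kind sought in [7] (Corollary 4.2).
- For any convex matrix loss with restricted condition number $\kappa$, rank $\lceil\kappa r\rceil+1$ suffices at every accuracy (Corollary 4.1). This removes the logarithm from the rank bound of [4]. Under the Small Set Expansion Hypothesis, even the leading constant is optimal (Theorem 4.3).

Several ingredients have precedents. A shared ridge covariance appears in [2], log-determinant penalties in [10], and adaptively learned quadratic regularization in [4]. Our task weights are related to Tyler's estimator [20] and to radial isotropy in subspace recovery [11]. Discarding a few rows and columns replaces incoherence in the matrix completion method of [14]. Our potential has the form of Karmarkar's [13]. The main new step is a shrinking operation that restores the rank budget without increasing this potential, even when the exceptional tasks change at every iteration.

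**Notation.** For a matrix $W$, let $w_i$ be its $i$-th column, $\operatorname{ran}W$ its range and $\|W\|$ its operator norm. Vector norms are Euclidean. The orthogonal projector onto a subspace $V$ is $P_V$.

## 2. BUDGETED MTL FRAMEWORK

We are given convex differentiable losses $f_1,\dots,f_m$ on $\mathbb R^d$. Each has minimum value $0$ and attains a minimum on every subspace. The main example is a positive multiple of
$$\|X_iw-y_i\|^2-\min_v\|X_iv-y_i\|^2,\qquad X_i\in\mathbb R^{n\times d}. \tag{1}$$

An *$(r,c)$-fit* is a matrix $W=L+S$ such that $L$ has rank at most $r$ and $S$ has at most $c$ non-zero columns. Throughout, $r\ge1$ and $c\ge0$. Define
$$\mathrm{OPT}(r,c)=\inf_{W\text{ an }(r,c)\text{-fit}}\ \sum_if_i(w_i),\qquad B=\sum_if_i(0).$$

For a subspace $V$, let $\ell_i(V)=\min_{w\in V}f_i(w)$, and let $F_c(V)$ be the sum of the $m-c$ smallest of these values. An outlier task can be given loss zero, so
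$$\mathrm{OPT}(r,c)=\inf_{\dim U\le r}F_c(U).$$
It therefore suffices to find $V$ with $\dim V\le R$ and small $F_C(V)$.

Let $a_i(V)$ and $h_i(V)$ be the best constants such that, for all $w,w'\in V$,
$$a_i(V)\|w'-w\|^2\le f_i(w')-f_i(w)-\langle\nabla f_i(w),w'-w\rangle\le h_i(V)\|w'-w\|^2. \tag{2}$$
For the loss in Eq. (1), these are the extreme eigenvalues of $X_i^TX_i$ compressed to $V$.

## 3. POTENTIAL REDUCTION METHOD

Fix integers $R\ge1$ and $0\le b<C<m$, and reals $\kappa\ge1$ and $\gamma\in(0,1)$. The method also takes a target loss $\tau\ge0$ and a tolerance $\zeta\in(0,B)$. Put
$$p=C-b,\qquad \nu=\frac{\kappa C}{R},\qquad \bar h=\kappa(b+1),\qquad \eta=\frac{\gamma}{2\bar h}.$$

### 3.1 Potential Function

The method maintains a positive semidefinite matrix $\Sigma\in\mathbb R^{d\times d}$. Write $H=I+\Sigma$, and define the ridge value of task $i$ by
$$q_i(\Sigma)=\min_z\ f_i(\Sigma^{1/2}z)+\|z\|^2. \tag{3}$$
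Any factor $Q$ with $QQ^T=\Sigma$ may replace $\Sigma^{1/2}$. The function $q_i$ is continuous, since the minimizer lies in the fixed ball $\|z\|^2\le f_i(0)$.

Let $\hat w_i=\Sigma^{1/2}z$ at the minimizer, and let $g_i=-\frac12\nabla f_i(\hat w_i)$. The optimality condition gives
$$\hat w_i=\Sigma g_i,\qquad q_i(\Sigma)=f_i(\hat w_i)+g_i^T\Sigma g_i. \tag{4}$$

Let $\Omega$ be the set of weight vectors in $(0,1]^m$ having at most $C$ entries below $1$. For $\omega\in\Omega$ and $V=\operatorname{ran}\Sigma$,
$$\sum_i\omega_iq_i(\Sigma)\ \ge\ \sum_i\omega_i\ell_i(V)\ \ge\ F_C(V). \tag{5}$$
Call $\Sigma$ *accepted* if $F_C(\operatorname{ran}\Sigma)\le\tau+\zeta$. If it is not accepted, define
$$D(\Sigma,\omega)=\sum_i\omega_iq_i(\Sigma)-\tau,$$
$$\Phi(\Sigma,\omega)=p\log D(\Sigma,\omega)-\sum_i\log\omega_i+\nu\log\det(I+\Sigma).$$
By Eq. (5), every such $\Sigma$ satisfies
$$D>\zeta,\qquad \Phi>p\log\zeta. \tag{6}$$

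### 3.2 Update Computation

The best weights can be found by sorting. The proof is in the Appendix.

**LEMMA 3.1.** *If $\Sigma$ is not accepted, then $\Phi(\Sigma,\cdot)$ has a minimizer on $\Omega$. It satisfies*
$$\omega_i=\min\{1,\mu/q_i\},\qquad\mu=D(\Sigma,\omega)/p,$$
*and has fewer than $p$ entries below $1$. The number $\mu$ is the largest root of $\sum_i\min\{q_i,\mu\}=\tau+p\mu$.*

**Algorithm.** Start from $\Sigma=0$ and repeat the following steps. As soon as any of the matrices is accepted, return its range.

1. *Reweight.* Compute $q_i$, $g_i$ and the weights of Lemma 3.1.
2. *Grow.* Let $x$ be a top unit eigenvector of $H^{1/2}\big(\sum_i\omega_ig_ig_i^T\big)H^{1/2}$. Set $u=H^{1/2}x$ and $\Sigma^+=\Sigma+\eta uu^T$.
3. *Shrink.* If $\operatorname{rank}\Sigma^+<R$, continue with $\Sigma^+$. Otherwise let $V=\operatorname{ran}\Sigma^+$, let $t-1$ be the smallest positive eigenvalue of $\Sigma^+$, and continue with
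$$\Sigma'=(\Sigma^++P_V)/t-P_V.$$

The rank is at most $R-1$ at the start of each iteration and never exceeds $R$. An iteration uses symmetric eigendecompositions and $O(m)$ convex minimizations in at most $R$ variables. For least squares, these minimizations are linear systems.

## 4. THEORETICAL ANALYSIS

### 4.1 Basic Properties of the Ridge Values

The following three lemmas concern a single task, so we drop the index $i$. The first compares the ridge value with an arbitrary competitor.

**LEMMA 4.1.** *Let $U$ be a subspace with $a(U+\operatorname{ran}\Sigma)\ge1$, and let $P$ be the projector onto $H^{-1/2}U$. For every $w\in U$,*
$$q(\Sigma)\le f(w)+\|PH^{1/2}g\|^2.$$

PROOF. By Eqs. (2) and (4),
$$q(\Sigma)-f(w)\le2\langle g,w\rangle-\big(g^T\Sigma g+\|w-\Sigma g\|^2\big).$$
The convex function $v\mapsto v^T\Sigma v+\|w-\Sigma v\|^2$ is minimized at $v=H^{-1}w$, with value $w^TH^{-1}w$. Hence
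$$q(\Sigma)-f(w)\le2\langle H^{1/2}g,H^{-1/2}w\rangle-\|H^{-1/2}w\|^2\le\|PH^{1/2}g\|^2,$$
because $H^{-1/2}w$ lies in the range of $P$. □

**LEMMA 4.2.** *In the growth step, if $h\ge\max\{1,h(\operatorname{ran}\Sigma^+)\}$, then*
$$q(\Sigma^+)\le q(\Sigma)-\frac{\eta}{1+\eta h}\langle g,u\rangle^2.$$

PROOF. Let $v=H^{-1/2}x$. Then $v=u-\Sigma v\in\operatorname{ran}\Sigma^+$ and $\|v\|^2+v^T\Sigma v=1$. For $s\in\mathbb R$,
$$\hat w+sv=\Sigma(g-sv)+su.$$
Using the factor $[\Sigma^{1/2},\sqrt\eta\,u]$ in Eq. (3), and then Eq. (2), we obtain
$$\begin{aligned}q(\Sigma^+)&\le f(\hat w+sv)+(g-sv)^T\Sigma(g-sv)+s^2/\eta\\&\le q(\Sigma)-2s\langle g,u\rangle+s^2(h+1/\eta).\end{aligned}$$
Minimizing over $s$ proves the claim. □

Shrinking increases only the part of the ridge value that refitting could remove.

**LEMMA 4.3.** *In the shrinking step, if $h\ge\max\{1,h(V)\}$, then*
$$q(\Sigma')-\ell(V)\le t^{h}\big(q(\Sigma^+)-\ell(V)\big).$$

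PROOF. Let $\Sigma_s=e^{-s}(\Sigma^++P_V)-P_V$. For $0\le s<\log t$, this matrix is invertible on $V$, and
$$q(\Sigma_s)=\min_{w\in V}\ f(w)+w^T\Sigma_s^{-1}w.$$
The minimizer $\hat w=\Sigma_sg$ is unique, and $\frac d{ds}\Sigma_s=-(\Sigma_s+P_V)$. The envelope theorem gives
$$\frac d{ds}q(\Sigma_s)=g^T\Sigma_sg+\|P_Vg\|^2.$$
By Eq. (2),
$$\ell(V)\le f(\hat w+P_Vg/h)\le f(\hat w)-\|P_Vg\|^2/h.$$
Since $h\ge1$, Eq. (4) shows that the derivative is at most $h\,(q(\Sigma_s)-\ell(V))$. Integrate this inequality and use continuity at $s=\log t$. □

### 4.2 Performance Bound

Call task $i$ *exceptional for $V$* if $a_i(V)<1$ or $h_i(V)>\kappa$. Let $\mathcal E(V)$ be the set of these tasks.

**ASSUMPTION 4.1.** *Every subspace $V$ of dimension at most $2R$ satisfies*
$$\sum_{i\in\mathcal E(V)}\max\{1,h_i(V)/\kappa\}\le b.$$

The lower curvature $1$ is a normalization of the losses. The assumption allows every task to be singular on some subspace. It implies $|\mathcal E(V)|\le b$ and $h_i(V)\le\bar h$ for all $i$. For least squares it does not involve the responses.

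**THEOREM 4.1.** *Suppose that Assumption 4.1 holds and*
$$\kappa\frac rR+\frac{c+2b}{C}\le1-\gamma. \tag{7}$$
*Then $\lceil\log_2(B/\zeta)\rceil$ runs of the algorithm, each of at most*
$$N=\big\lceil4R(b+1)\gamma^{-2}\log(B/\zeta)\big\rceil$$
*iterations, produce an $(R,C)$-fit with loss at most $\mathrm{OPT}(r,c)+2\zeta$.*

PROOF. First suppose that some subspace $U$ has $\dim U\le r$ and $F_c(U)\le\tau$. Choose a set $J$ of $m-c$ tasks and vectors $w_i\in U$ with $\sum_{i\in J}f_i(w_i)\le\tau$. Consider an iteration in which no matrix is accepted. Reweighting does not increase $\Phi$. We examine the other two steps.

*The top eigenvalue is large.* Let $\theta=\sum_i\omega_i\langle g_i,u\rangle^2$ be the eigenvalue in the growth step. Eq. (7) implies $r<R$, so Assumption 4.1 applies to $U+\operatorname{ran}\Sigma$. At most $c+b$ tasks lie outside $J$ or are exceptional for this subspace. Each has $\omega_iq_i\le\mu$ by Lemma 3.1. Applying Lemma 4.1 to the other tasks gives
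$$p\mu=\sum_i\omega_iq_i-\tau\le(c+b)\mu+\sum_i\omega_i\|PH^{1/2}g_i\|^2\le(c+b)\mu+r\theta.$$
The last inequality uses $\operatorname{rank}P\le r$. With $\lambda=\kappa r/R+\gamma\le1$, it follows that
$$\frac\theta\mu\ge\frac{C-c-2b}{r}\ge\frac{C\lambda}{r}. \tag{8}$$

*Growth decreases the potential.* By Lemma 4.2, $D$ decreases by at least $\eta\theta/(1+\eta\bar h)$. Since $u^TH^{-1}u=1$, the log-determinant increases by $\log(1+\eta)\le\eta$. Using $D=p\mu$ and Eq. (8),
$$\begin{aligned}\Phi(\Sigma^+,\omega)-\Phi(\Sigma,\omega)&\le\frac{C\eta}{r}\Big(-\frac{\lambda}{1+\eta\bar h}+\lambda-\gamma\Big)\\&\le\frac{C\eta}{r}(\eta\bar h-\gamma)=-\frac{C\gamma^2}{4r\bar h}\le-\frac{p\gamma^2}{4R(b+1)}.\end{aligned} \tag{9}$$

*Shrinking does not increase the potential.* Suppose that $V=\operatorname{ran}\Sigma^+$ has dimension $R$. For the analysis, define
$$\omega_i'=\begin{cases}\omega_i\,t^{-\max\{\kappa,h_i(V)\}},&i\in\mathcal E(V),\\ \omega_i,&\text{otherwise}.\end{cases}$$
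Fewer than $p+b=C$ of these weights are below $1$, so $\omega'\in\Omega$.

For exceptional tasks, Lemma 4.3 and $\ell_i(V)\ge0$ give $\omega_i'q_i(\Sigma')\le\omega_iq_i(\Sigma^+)$. For the other tasks we apply Lemma 4.3 with $h=\kappa$. Thus
$$\begin{aligned}D(\Sigma',\omega')&\le D(\Sigma^+,\omega)+(t^\kappa-1)\sum_i\omega_i\big(q_i(\Sigma^+)-\ell_i(V)\big)\\&\le t^\kappa D(\Sigma^+,\omega).\end{aligned}$$
The second inequality holds because $\Sigma^+$ was not accepted, so that $\sum_i\omega_i\ell_i(V)>\tau$ by Eq. (5).

By Assumption 4.1, the term $-\sum_i\log\omega_i$ increases by at most $\kappa b\log t$. The log-determinant decreases by exactly $R\log t$. Therefore
$$\Phi(\Sigma',\omega')-\Phi(\Sigma^+,\omega)\le(\kappa p+\kappa b-\nu R)\log t=0.$$
The next reweighting does at least as well as $\omega'$, so the algorithm never needs to identify the exceptional tasks.

*Termination.* Initially $\Phi\le p\log B$. By Eqs. (6) and (9), some matrix is accepted within $N$ iterations.

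It remains to choose $\tau$. Bisect the interval $[0,B]$, starting with the zero subspace as a solution for the upper endpoint. A successful run gives loss at most $\tau+\zeta$, and we move the upper endpoint to $\tau$. A run that fails for $N$ iterations proves $\mathrm{OPT}(r,c)\ge\tau$, and we move the lower endpoint to $\tau$. Once the interval has length at most $\zeta$, the stored solution has the required loss. □

For least squares with rational data, exact eigendecompositions are unnecessary. Keep a rational factor of $\Sigma$, round it after each step without adding columns, and test the rounded matrix for acceptance. We have $\|H\|\le(1+\eta)^N$, and $D>\zeta$ until acceptance. Polynomially many bits therefore keep the rounding error in $\Phi$ below half of the decrease in Eq. (9).

Without outliers, the loss need not separate over tasks.

**COROLLARY 4.1.** *Let $f$ be convex and differentiable on $\mathbb R^{d\times m}$. Suppose that Eq. (2) holds in the Frobenius norm, with constants $1$ and $\kappa$, whenever the columns of the two arguments together span at most $R+r$ dimensions. Let $\gamma=1-\kappa r/R>0$. For every $W^*$ of rank at most $r$ with $f(0)-f(W^*)>\zeta$, the method finds $W$ of rank at most $R$ with $f(W)\le f(W^*)+\zeta$ within*
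$$\big\lceil4R\gamma^{-2}\log\big((f(0)-f(W^*))/\zeta\big)\big\rceil$$
*iterations.*

PROOF. Treat $f$ as one task with a matrix argument, and let $\ell(V)$ be its minimum over matrices with columns in $V$. Lemmas 4.1–4.3 hold with quadratic forms replaced by traces, the scalar $s$ in Lemma 4.2 by a row vector, and $\langle g,u\rangle^2$ by $\|g^Tu\|^2$.

Fix $\omega=1$ and $\tau=f(W^*)$, and use $\ell(V)$ in the acceptance test. Take $\Phi=\log D+(\kappa/R)\log\det H$. Lemma 4.1 gives $D\le r\theta$. The growth and shrinking calculations then apply with $p=C=1$ and $b=c=0$. The iterates do not depend on $\tau$, so we may return the best refit encountered. □

### 4.3 Random Designs

Let $\mathcal L(W)=\sum_i\|X_iw_i-y_i\|^2$. In this subsection, all rows of all designs are independent and centered. The rows of $X_i$ have an unknown covariance $\Gamma_i$ with $I\preceq\Gamma_i\preceq\kappa_0I$. Their inner products with unit vectors have sub-Gaussian norm at most $\psi$. The constants $A$, $A_0$ and those in $O(\cdot)$ depend only on the known bounds $\kappa_0$ and $\psi$.

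**LEMMA 4.4.** *Let $\delta\in(0,1/2]$, and let $K\ge1$ and $1\le j\le m$ be integers with*
$$n\ge A_0\delta^{-2}\big(K+Kd/j+\log(em/j)\big).$$
*Divide the losses in Eq. (1) by $(1-\delta)n$. With probability at least $1-e^{-d}/m$, the inequality of Assumption 4.1 holds for all $V$ with $\dim V\le K$, where*
$$\kappa=\frac{\kappa_0+\delta}{1-\delta},\qquad b=2(j-1).$$

The proof is in the Appendix. The order $Kd/n$ of the exceptional set cannot be reduced when $n\ll d$ and $Kd/n\le m$. Indeed, any $\lfloor(d-1)/n\rfloor$ designs have a common kernel vector, and $V$ can contain $K$ such vectors.

**THEOREM 4.2.** *Fix $r$, $c$ and $\epsilon\in(0,1]$. In each case below, with probability at least $1-e^{-d}/m$ over the designs, the following holds for all responses and all $\zeta>0$. In time polynomial in $m,n,d,1/\epsilon$ and $\log(2+\mathcal L(0)/\zeta)$, one can compute $\widehat W$ such that*
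$$\mathcal L(\widehat W)\le\mathcal L(W)+\zeta\quad\text{for every }(r,c)\text{-fit }W.$$

*(a) If $1\le C<m$, $\ \kappa_0r/R+c/C\le1-\epsilon$ and*
$$n\ge A\epsilon^{-3}\big(R+Rd/C+\log(em/C)\big),$$
*then $\widehat W$ is an $(R,C)$-fit.*

*(b) If the rows have densities and $n\ge A\log(em)$, then $\widehat W$ is an $(Ar/\epsilon,\,(1+\epsilon)c)$-fit.*

PROOF. (a) Apply Lemma 4.4 with $K=2R$, $\delta=\epsilon/8$ and $j=\lceil\epsilon C/16\rceil$. Then $\kappa\le\kappa_0(1+\epsilon/2)$ and $2b/C\le\epsilon/4$. Eq. (7) holds with $\gamma=\epsilon/4$, and Theorem 4.1 applies.

(b) Take $\delta=1/2$, $\kappa=2\kappa_0+1$, $R=\lceil4\kappa r/\epsilon\rceil$ and $K=2R$.

If $n<12A_0K$, use the span of the first $\min\{n,d\}$ coordinate vectors. Almost surely, every task attains its unconstrained minimum on this subspace, whose dimension is $O(r/\epsilon)$.

Otherwise set
$$j=\lceil12A_0Kd/n\rceil,\qquad C=\lceil(1+\epsilon)(c+4j)\rceil.$$
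If $C\ge m$, declare every task an outlier. If $C<m$, Lemma 4.4 applies. Moreover $\kappa r/R\le\epsilon/4$ and $(c+2b)/C\le1-\epsilon/2$, so Theorem 4.1 applies with $\gamma=\epsilon/4$. In either case we have an $(R,C)$-fit with the required loss.

This fit has at most $8j+2$ outliers beyond $\lfloor(1+\epsilon)c\rfloor$. Divide the surplus into groups of size $\max\{1,\lfloor d/n\rfloor\}$, with the last group possibly smaller. Each group is a single task, or has a stacked design that almost surely has full row rank. One vector therefore minimizes all losses in the group. There are $O(K)$ groups, so moving these vectors into $L$ increases its rank by $O(r/\epsilon)$ and does not increase the loss. □

When $R=O(r)$, $C$ is proportional to $m$ and $\epsilon$ is fixed, part (a) needs only $O(r(m+d))$ samples in total. This is the order of the number of parameters in $L$. In part (b), the surplus tasks are merely interpolated; no claim is made about recovering their weight vectors.

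We next derive an in-sample prediction bound. The regression functions may be arbitrary.

**COROLLARY 4.2.** *Under the conditions of Theorem 4.2(b), let $y_i=\phi_i+\xi_i$, where the $\xi_i\sim\mathcal N(0,\sigma^2I_n)$ are independent of one another and of the designs. Put $E(W)^2=\sum_i\|X_iw_i-\phi_i\|^2$. Compute $\widehat W$ with $\epsilon=1$ and $\zeta\le\sigma^2$. With probability at least $1-4/m$,*
$$E(\widehat W)\le\inf_{W\text{ an }(r,c)\text{-fit}}E(W)+A\sigma\sqrt{r(m+d)+c\,(\min\{n,d\}+\log m)}.$$

PROOF. Let $\Delta=\widehat W-W$, with columns $\Delta_i$. We show that, simultaneously for all competitors $W$,
$$\sum_i\langle\xi_i,X_i\Delta_i\rangle\le Z\Big(\sum_i\|X_i\Delta_i\|^2\Big)^{1/2}, \tag{10}$$
where $Z$ has the order of the stated remainder.

With probability at least $1-1/m$, chi-squared tail bounds give, for all $i$,
$$\|\xi_i\|^2=O(\sigma^2n),\qquad\|P_{\operatorname{ran}X_i}\xi_i\|^2=O\big(\sigma^2(\min\{n,d\}+\log m)\big).$$
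Let $G=[X_1^T\xi_1,\dots,X_m^T\xi_m]$. Conditionally on noise satisfying the first bound, $u^TGv$ has sub-Gaussian norm $O(\sigma\sqrt n)$ for all unit $u,v$. A union bound over $1/4$-nets gives $\|G\|=O(\sigma\sqrt{n(m+d)})$ with probability at least $1-1/m$.

Outside at most $3c$ tasks, the columns of $\Delta$ lie in a subspace $V$ of dimension at most $K=O(r)$. Let $j=\lceil12A_0Kd/n\rceil$. If $n<12A_0K$ or $j>m$, then $mn=O(r(m+d))$, and Eq. (10) follows from the Cauchy–Schwarz inequality.

Otherwise apply Lemma 4.4 with $\delta=1/2$. On the $3c$ tasks and the $O(rd/n)$ exceptional tasks, use Cauchy–Schwarz and the two noise bounds. On the remaining tasks, the corresponding submatrix $\Delta'$ has rank at most $K$ and satisfies
$$\|\Delta'\|_F^2\le\frac2n\sum_i\|X_i\Delta_i\|^2.$$
Their contribution is at most $\|G\|\sqrt K\|\Delta'\|_F$. This proves Eq. (10).

Expanding $\mathcal L(\widehat W)\le\mathcal L(W)+\sigma^2$ now gives
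$$E(\widehat W)^2\le E(W)^2+2Z\big(E(\widehat W)+E(W)\big)+\sigma^2.$$
Hence $E(\widehat W)\le E(W)+2Z+\sigma$. □

### 4.4 Lower Bound

The rank required by Eq. (7) diverges as $C/c$ approaches $1$. Some such divergence is unavoidable under a small set expansion assumption, even for identity designs [5]. We now show that the coefficient $\kappa$ is exact.

We use the Small Set Expansion Hypothesis (SSEH) in the equivalent form proved in [16]; see also [15, Conjecture 8]. For all $\beta>0$ and $M\ge1$, there is $\alpha>0$ for which it is NP-hard to distinguish two cases for a regular weighted graph:

- *Yes:* some set containing an $\alpha$ fraction of the vertices has expansion at most $\beta$.
- *No:* every set containing between an $\alpha/M$ and an $M\alpha$ fraction of the vertices has expansion at least $1-\beta$.

Here expansion is the probability that one random-walk step from a uniform vertex of the set leaves the set.

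**THEOREM 4.3.** *Assume SSEH and fix $1\le\kappa'<\kappa$. There is $\rho>0$ for which the following problem is NP-hard. Given $r$ and a least squares instance with $I\preceq X_i^TX_i\preceq\kappa I$ for all $i$ and $B\le1$, find a $(\kappa'r,\rho m)$-fit with loss at most $\mathrm{OPT}(r,0)+\rho$.*

PROOF. As in [11], we encode a graph by sparse vectors. Put $\epsilon=1-\kappa'/\kappa$ and $M=2\lceil\kappa\rceil$. Choose a perfect square $k\ge12\kappa/\epsilon$, and let $\beta=\epsilon/(4(3M+k))$. Take $\alpha$ from SSEH and set $\rho=\epsilon\alpha/12$.

*Construction.* Given a graph on a vertex set $\mathcal V$, index the features by $\mathcal V\times\{1,\dots,k\}$. Thus $d=k|\mathcal V|$, and we set $r=\alpha d$. Draw a uniform vertex $v$, independent random-walk neighbors $u_1,\dots,u_k$ of $v$, and independent uniform signs. Form the unit vector
$$z=k^{-1/2}\sum_{j=1}^k\pm e_{(u_j,j)}.$$
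There are polynomially many outcomes, say $m_0$. Split an outcome of probability $\pi$ into $\lceil\pi m_0\rceil$ equal parts. This gives $m\le2m_0$ vectors $z_i$ with probabilities $\pi_i\le2/m$. Define
$$X_i=\sqrt\kappa\,I-(\sqrt\kappa-1)z_iz_i^T,\qquad y_i=\sqrt{\pi_i}\,z_i.$$
Then $X_i^TX_i=\kappa I-(\kappa-1)z_iz_i^T$ and $B=1$.

On a subspace $V$, the best weight vector is a multiple of $P_Vz_i$. With $s_i=\|P_Vz_i\|^2$, minimizing over that multiple gives
$$\ell_i(V)=\pi_i\Big(1-\frac{s_i}{\kappa-(\kappa-1)s_i}\Big)\ge\pi_i\Big(1-\frac{s_i}\kappa-s_i^2\Big). \tag{11}$$

*Yes case.* Let $T$ be the non-expanding set. The coordinates in $T\times\{1,\dots,k\}$ span $r$ dimensions. This span contains $z$ with probability at least $\alpha(1-k\beta)$. Hence
$$\mathrm{OPT}(r,0)\le1-\alpha(1-k\beta). \tag{12}$$

*No case.* Let $\mathcal G$ be the random-walk operator, and use the uniform probability measure on $\mathcal V$. Any functions $\varphi,\varphi':\mathcal V\to[0,1]$ with means at most $M\alpha/2$ satisfy
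$$\langle\varphi,\mathcal G\varphi'\rangle\le\beta M\alpha. \tag{13}$$
Indeed, the maximum is attained by indicators of two sets of measure $M\alpha/2$, and the No condition applies to their union.

Let $\dim V\le\kappa'r$ and $s=\|P_Vz\|^2$. Write $\varphi_j(u)$ for the diagonal entry of $P_V$ at $(u,j)$, and let $\varphi=k^{-1}\sum_j\varphi_j$. Then
$$\mathbb Es=\mathbb E\varphi=\dim V/d\le\kappa'\alpha.$$
Each squared entry of $P_V$ is at most the product of the two corresponding diagonal entries. Averaging first over the signs, and then using independence given $v$, we obtain
$$\mathbb Es^2\le3\,\mathbb E\Big(\frac1k\sum_j\varphi_j(u_j)\Big)^2\le3\Big(\|\mathcal G\varphi\|^2+\frac{\kappa\alpha}{k}\Big)\le3\alpha\Big(\beta M+\frac\kappa k\Big).$$
The last step is Eq. (13) with $\varphi'=\mathcal G\varphi$.

Discarding $\rho m$ tasks saves at most $2\rho$. By Eq. (11), every $(\kappa'r,\rho m)$-fit therefore has loss at least
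$$1-\alpha(1-\epsilon+3\beta M+3\kappa/k)-2\rho.$$
This exceeds the right side of Eq. (12) by at least $\rho+\epsilon\alpha/4$. The loss of the returned fit thus distinguishes the two cases.

To obtain rational inputs, first decrease $\kappa$ slightly so that $\sqrt\kappa$ is rational, and round each $\sqrt{\pi_i}$ down. The constant gap absorbs the rounding. □

## 5. CONCLUSION

We have shown that the benchmark of [7] can be met efficiently with enlarged budgets, provided that most tasks are well conditioned on each low-dimensional subspace. Well-conditioned sub-Gaussian designs have this property with far fewer samples per task than features, and the guarantee then holds for all responses. Without outliers or exceptional tasks, the price in rank is exactly the condition number, assuming SSEH. We have not shown that Eq. (7) is the best possible trade-off when both $\kappa>1$ and $c>0$; this remains open.

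## APPENDIX

### Proof of Lemma 3.1

By Eq. (6), $\log D$ is bounded below on $\Omega$. Hence $\Phi\to\infty$ when any weight tends to zero. Since $\Omega$ is closed in $(0,1]^m$, a minimizer exists.

Let $\mu=D/p$ at this minimizer, and let $k$ be the number of its weights below $1$. Stationarity in each such coordinate gives $\omega_iq_i=\mu$. The other tasks number at least $m-C$, so their ridge values sum to more than $\tau$. Thus $p\mu=D>k\mu$, and $k<p\le C$.

Any weight equal to $1$ can therefore be decreased without leaving $\Omega$. Optimality in that direction gives $q_i\le\mu$. This proves the formula for $\omega$, and $D=p\mu$ becomes the stated equation. The concave function $\mu\mapsto\sum_i\min\{q_i,\mu\}-p\mu$ has right derivative $k-p<0$ at this root, so no larger root exists. □

### Proof of Lemma 4.4

Let $Y_i=X_i^TX_i/n-\Gamma_i$. We first show that, with the stated probability,
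$$\sum_{i\in J}\|Q^TY_iQ'\|\le\delta j \tag{14}$$
for all sets $J$ of $j$ tasks and all $Q,Q'\in\mathbb R^{d\times K}$ of operator norm at most $1$.

The left side is a seminorm in each of $Q$ and $Q'$. At the cost of a factor $2$, both may be restricted to a $1/4$-net of size at most $9^{Kd}$. At the cost of another factor $2$, each operator norm may be replaced by $v_i^TQ^TY_iQ'v_i'$, where $v_i,v_i'$ range over a $1/4$-net of the unit sphere of size at most $9^K$.

For fixed choices, the resulting sum is $1/n$ times a sum of $nj$ independent centered variables with sub-exponential norm $O(1)$. By Bernstein's inequality [21], it exceeds $\delta j/4$ with probability at most $2\exp(-c_0nj\delta^2)$, where $c_0>0$ depends only on $\psi$. There are at most $(em/j)^j9^{2K(d+j)}$ choices. For $A_0$ large enough, a union bound proves Eq. (14).

Now fix $V$ with $\dim V\le K$, and let $\delta_i=\|P_VY_iP_V\|$. Then
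$$a_i(V)\ge\frac{1-\delta_i}{1-\delta},\qquad h_i(V)\le\frac{\kappa_0+\delta_i}{1-\delta}.$$
Every exceptional task has $\delta_i>\delta$, so by Eq. (14) there are at most $j-1$ of them. This finishes the case $j=1$. For $j\ge2$, applying Eq. (14) to a set of $j$ tasks containing them gives
$$\sum_{i\in\mathcal E(V)}\max\{1,h_i(V)/\kappa\}\le\sum_{i\in\mathcal E(V)}(1+\delta_i)\le j-1+\delta j\le2(j-1).\qquad\square$$
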